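# Deciding Acyclicity of Preference Rules Beyond Binary Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference rules yield a priority relation between conflicting facts, provided that the preferences they induce contain no cycle. Bienvenu, Bourgaux, Inoue and Jean (2025) showed that one can decide whether positive rules are acyclic on all data when the theory consists of binary denial constraints, with a coNP bound for bounded arity. They conjectured an extension to arbitrary denial constraints. We prove decidability in that case and determine the complexity. For positive rules, the problem is PSPACE-complete in general and $\Pi^p_2$-complete for bounded arity. It is NL-complete if the number of relational atoms per constraint is also bounded, which includes the case previously placed in coNP. We then prove decidability for rules with guarded negation, both for denial constraints and for ontologies in the guarded negation fragment, whose conflicts can be arbitrarily large. The problem becomes undecidable if theories may contain Datalog rules, or if rules may contain unguarded inequalities under a negated quantifier.

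## 1 Introduction

Queries over an inconsistent knowledge base (KB) are commonly answered with reference to its repairs, the maximal consistent subsets of its data. When some facts are more trustworthy than others, an acyclic *priority relation* between conflicting facts singles out the optimal repairs (Staworko, Chomicki, and Marcinkowski 2012; Bienvenu and Bourgaux 2020). Bienvenu et al. (2025) proposed to generate this relation from *preference rules*, evaluated over the data and metadata. This raises a static analysis problem: given a theory $\mathcal T$ and a ruleset $\Sigma$, is the generated relation acyclic whatever the data?

Their main theorem shows that this problem is decidable for positive rules and *binary* denial constraints, and in coNP for bounded arity. They conjectured an extension to arbitrary denial constraints and to ontologies with conflicts of bounded size. The obstacle they identified is that shortening a cycle must keep each consecutive pair of facts inside a minimal inconsistent set. Two natural cases lie beyond even that conjecture: ontology languages such as $\mathcal{EL}_\bot$ and $\mathcal{ALC}$, whose conflicts have unbounded size, and rules with negation, which occur in their running example.

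We prove the conjectured decidability and treat both further cases. After the background in Section 2, Section 3 reduces acyclicity of positive rules ($\mathcal{PL}_{\sf pos}$), over any first-order theory, to acyclicity of a finite graph. This gives tight bounds for denial constraints. Section 4 introduces rules with guarded negation ($\mathcal{PL}_{\sf gn}$). It proves decidability for denial constraints and for theories in the guarded negation fragment (GNFO), and ends with two undecidability results. Related work and open questions follow in Sections 5 and 6, and the appendix contains the proofs.

The table summarizes our results. The *width* of a set of denial constraints is the largest number of relational atoms in one constraint.

| Theories | $\mathcal{PL}_{\sf pos}$ | $\mathcal{PL}_{\sf gn}$ |
|---|---|---|
| Denial constraints, bounded arity and width | NL-complete (known: in coNP for width 2) | decidable |
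| Denial constraints, bounded arity | $\Pi^p_2$-complete | decidable |
| Denial constraints | PSPACE-complete (known: decidable for width 2) | decidable |
| GNFO | decidable | decidable |
| Datalog rules with denial constraints | undecidable | undecidable |

## 2 Preliminaries

We use the framework of Bienvenu et al. (2025). Predicates have positive arity and are either *data* or *metadata* predicates. Constants are either *ordinary* or *identifiers*, and there are countably infinitely many of each kind.

**Knowledge bases.** A *fact* is an atom over a data predicate and ordinary constants. An *instance* is a set of facts, viewed as a structure whose domain is the set $\mathbf C_o$ of all ordinary constants. A *dataset* is a finite instance. A *theory* $\mathcal T$ is a finite set of first-order sentences over data predicates and ordinary constants, and a KB is a pair $(\mathcal D,\mathcal T)$ with $\mathcal D$ a dataset. A dataset is *consistent with* $\mathcal T$ if it is contained in an instance satisfying $\mathcal T$. By the Löwenheim–Skolem theorem, this is ordinary consistency under the assumption that all constants denote distinct elements.

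A *denial constraint* has the form $\varphi\to\bot$, where $\varphi$ is a conjunction of relational and inequality atoms and each variable occurs in a relational atom.

**Conflicts.** A *conflict* of $\mathcal T$ is an inclusion-minimal dataset inconsistent with $\mathcal T$. Conflicts use only predicates of $\mathcal T$, and they are preserved by permutations of $\mathbf C_o$ that fix the constants of $\mathcal T$. For denial constraints of width $k$, they have at most $k$ facts.

**Preference rules.** Each metadata predicate has designated *ID positions*. A *meta-database* for $\mathcal D$ is a pair $\mathcal M=(\mathbf{id},\mathcal F)$. Here $\mathbf{id}$ maps $\mathcal D$ injectively to identifiers. The set $\mathcal F$ consists of finitely many ground metadata atoms, with identifiers of facts of $\mathcal D$ in ID positions and ordinary constants elsewhere.

A *preference rule* has the form $\mathsf{Cond}(x_1,x_2)\to\mathsf{pref}(x_1,x_2)$. Its body is built from:

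- relational atoms, evaluated in $\mathcal D\cup\mathcal F$;
- *id atoms* $x=\mathbf{id}(P(\vec t))$, true when $P(\vec t)$ is in $\mathcal D$ and has identifier $x$;
- inequalities $x\ne t$.

Variables range over all constants, and free variables other than $x_1,x_2$ are read existentially. In $\mathcal{PL}_{\sf pos}$, bodies use only $\wedge$ and $\exists$. We assume that rules mention no identifier constants. For $\mathcal{PL}_{\sf pos}$ this loses no generality (Appendix A.1).

**Acyclicity.** Given a finite ruleset $\Sigma$, a KB $(\mathcal D,\mathcal T)$ and a meta-database, write $\alpha\succ\beta$ if some rule body holds of $(\mathbf{id}(\alpha),\mathbf{id}(\beta))$ and some conflict $\mathcal C\subseteq\mathcal D$ contains $\alpha$ and $\beta$. The ruleset is *$\mathcal T$-acyclic* if $\succ$ is acyclic for all $\mathcal D$ and $\mathcal M$. Loops count as cycles. Unless stated otherwise, both $\mathcal T$ and $\Sigma$ are part of the input.

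**Theorem 1** (Bienvenu et al. 2025, Theorem 4). *For $\Sigma\subseteq\mathcal{PL}_{\sf pos}$ and denial constraints of width at most two, $\mathcal T$-acyclicity is decidable. It is in coNP for bounded arity.*

**Guarded negation.** GNFO formulas are built from relational and equality atoms, possibly with constants, using $\wedge$, $\vee$, $\exists$ and $\gamma\wedge\neg\psi$. The *guard* $\gamma$ is an atom containing all free variables of $\psi$. GNFO sentences are closed under Boolean operations. They can express $\mathcal{ALCHIO}$ ontologies, frontier-guarded existential rules and inequality-free denial constraints. We use two known results.

**Theorem 2** (Bárány, ten Cate, and Segoufin 2015; see Bárány, Benedikt, and ten Cate 2018, Theorem 2.2). *Satisfiability of GNFO sentences is decidable, and every satisfiable GNFO sentence has a finite model.*

**Theorem 3** (Bienvenu et al. 2014; Barsukov, Pinsker, and Rydval 2025). *Let $\Phi_0,\dots,\Phi_r$ be GNFO sentences without constants and without equality, except for guards $x=x$. Given these and a finite set $S$ of predicates, it is decidable whether some dataset over $S$ is consistent with each of $\Phi_1,\dots,\Phi_r$ and inconsistent with $\Phi_0$.*

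Indeed, the first paper constructs, from such a sentence, a sentence of guarded monotone strict NP (GMSNP) defining the datasets consistent with it. GMSNP is closed under conjunction, and the second paper proves that containment between GMSNP sentences is decidable.

## 3 Checking Acyclicity of Positive Rules

From now on, $N$ is the set of constants of $\mathcal T$ and $\Sigma$, with one constant added if that set is empty.

### 3.1 The Shape Graph

Whether a set of facts is a conflict does not depend on the surrounding dataset. For positive rules, this allows us to test the two requirements on $\alpha\succ\beta$ separately.

**Definition 1.** Let $\alpha,\beta$ be facts over the predicates of $\mathcal T$. We write:

- $\alpha\bowtie\beta$ if some conflict of $\mathcal T$ contains both;
- $\alpha\rhd\beta$ if some rule body holds of $(\mathbf{id}(\alpha),\mathbf{id}(\beta))$ for some $\mathcal D\supseteq\{\alpha,\beta\}$ and some $\mathcal M$;
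- $\alpha\rightsquigarrow\beta$ if $\alpha\bowtie\beta$ and $\alpha\rhd\beta$.

The *shape* $[\alpha]$ is the orbit of $\alpha$ under the permutations of $\mathbf C_o$ that fix $N$ pointwise. The *shape graph* has the finitely many shapes as vertices, and an edge from $[\alpha]$ to $[\beta]$ whenever $\alpha\rightsquigarrow\beta$.

**Theorem 4.** *For every theory $\mathcal T$, a ruleset $\Sigma\subseteq\mathcal{PL}_{\sf pos}$ is $\mathcal T$-acyclic iff its shape graph is acyclic.*

The proof never shortens a cycle. It lifts a cycle of shapes to a path of facts, and repeats the path under a permutation until it closes.

**Example 1.** Let $\mathcal T$ forbid supervision triangles by $\mathsf{Sup}(u,v)\wedge\mathsf{Sup}(v,w)\wedge\mathsf{Sup}(w,u)\to\bot$, and consider the rule
$$x_1=\mathbf{id}(\mathsf{Sup}(u,v))\wedge x_2=\mathbf{id}(\mathsf{Sup}(v,w))\wedge u\neq v\to\mathsf{pref}(x_1,x_2).$$
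Since $\mathsf{Sup}(a,b)\rightsquigarrow\mathsf{Sup}(b,c)$, the shape graph has a loop. The permutation $(a\,b\,c)$ turns it into a cycle of three facts.

To compute $\bowtie$, minimality need only be checked at two facts. Call a dataset $\mathcal B\supseteq\{\alpha,\beta\}$ *critical for* $(\alpha,\beta)$ if $\mathcal B$ is inconsistent with $\mathcal T$ while $\mathcal B\setminus\{\alpha\}$ and $\mathcal B\setminus\{\beta\}$ are consistent. The next lemma is immediate, since subsets of consistent datasets are consistent.

**Lemma 1.** *Every conflict containing $\alpha$ and $\beta$ is critical for $(\alpha,\beta)$. Every set critical for $(\alpha,\beta)$ includes such a conflict.*

Let $\Sigma_{\alpha,\beta}$ consist of the rule $x_1=\mathbf{id}(\alpha)\wedge x_2=\mathbf{id}(\beta)\to\mathsf{pref}(x_1,x_2)$ and the same rule with $\alpha,\beta$ exchanged. It fails to be $\mathcal T$-acyclic exactly when $\alpha\bowtie\beta$. Together with Theorem 4, this characterizes the decidable cases.

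**Corollary 1.** *For any class of theories, $\mathcal T$-acyclicity of $\mathcal{PL}_{\sf pos}$ rulesets is decidable iff $\alpha\bowtie\beta$ is decidable given $\mathcal T,\alpha,\beta$.*

### 3.2 Complexity for Denial Constraints

Our first main result extends Theorem 1 to all denial constraints and lowers its coNP bound to NL.

**Theorem 5.** *For $\Sigma\subseteq\mathcal{PL}_{\sf pos}$ and sets $\mathcal T$ of denial constraints, $\mathcal T$-acyclicity is:*

1. *PSPACE-complete, with hardness already for a single key;*
2. *$\Pi^p_2$-complete if the predicates of $\mathcal T$ have arity at most $m$, for every fixed $m\ge3$;*
3. *NL-complete if they have arity at most $m$ and the width is at most $k$, for all fixed $m\geq1$ and $k\ge2$.*

Thus the coNP bound does not extend to arbitrary denial constraints of bounded arity unless the polynomial hierarchy collapses. The algorithm for item 3 has two further applications. The first sharpens the coNP bound that Bienvenu et al. (2025) derive for DL-Lite$_{\sf core}$.

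**Corollary 2.** *For $\Sigma\subseteq\mathcal{PL}_{\sf pos}$, $\mathcal T$-acyclicity is NL-complete for DL-Lite$_{\sf core}$ ontologies. For every fixed first-order theory $\mathcal T$, it is in NL.*

The second statement is non-uniform: we do not claim that the algorithm can be computed from $\mathcal T$.

## 4 Handling Negation and Expressive Ontologies

### 4.1 Rules with Guarded Negation

Unrestricted negation makes acyclicity undecidable (Bienvenu et al. 2025, Theorem 3). We allow free negation at the top level of a body and guarded negation below it.

**Definition 2.** *Guarded conditions* are given by
$$\psi::=\gamma\mid\gamma\wedge x\ne t\mid\gamma\wedge\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists x\,\psi .$$
Here $\gamma$ is a relational or id atom. In the second and third clauses, it must contain all free variables of the other conjunct. The bodies of $\mathcal{PL}_{\sf gn}$ rules have the form $\exists\vec z\,\theta$, where $\theta$ is any Boolean combination of guarded conditions and inequalities.

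This language subsumes $\mathcal{PL}_{\sf pos}$ and permits negated conjunctive queries. It covers the running example of Bienvenu et al. (2025), once the predicate variables there are instantiated. Assumptions such as inclusion dependencies on the metadata can be conjoined to every body.

Our second main result is the following.

**Theorem 6.** *For $\Sigma\subseteq\mathcal{PL}_{\sf gn}$, $\mathcal T$-acyclicity is decidable when $\mathcal T$ ranges over either of the following:*

1. *any class of theories with decidable KB consistency and a bound on the size of conflicts computable from $\mathcal T$, in particular all sets of denial constraints;*
2. *all GNFO theories.*

Shapes no longer suffice, because datasets that witness different edges may be incompatible.

**Example 2.** Let $\mathcal T=\{\mathsf{Adm}\sqsubseteq\neg\mathsf{Fac}\}$. Prefer $\mathsf{Fac}(y)$ to $\mathsf{Adm}(y)$ if $\exists z\,\mathsf{Teach}(y,z)$, and prefer $\mathsf{Adm}(y)$ to $\mathsf{Fac}(y)$ otherwise. These rules are $\mathcal T$-acyclic, but their shape graph has a cycle.

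### 4.2 The Type Graph

GNFO cannot state that $\mathbf{id}$ is an injective function, so we first replace identifiers by the tuples they stand for. Let $S$ consist of the data predicates of $\mathcal T$ and $\Sigma$ and one new unary predicate. An element of a structure is *isolated* if it occurs in no tuple of any relation.

**Lemma 2.** *From $\mathcal T$ and $\Sigma\subseteq\mathcal{PL}_{\sf gn}$, one can compute a finite signature $\tau\supseteq S$ and formulas $\mathsf{Pref}_{P,Q}(\vec x,\vec y)$, for $P,Q\in S$, with the following properties.*

1. *Each $\mathsf{Pref}_{P,Q}$ is a disjunction of formulas $\exists\vec z\,\theta$, with $\theta$ a Boolean combination of GNFO formulas over $\tau$ and $N$.*
2. *Each $\mathsf{Pref}_{P,Q}$ is preserved when isolated elements are added to a structure.*
3. *For a $\tau$-instance $I$, write $P(\vec a)\succ_I Q(\vec b)$ if $I\models\mathsf{Pref}_{P,Q}(\vec a,\vec b)$ and some conflict $\mathcal C\subseteq I$ contains both facts. Then $\Sigma$ is $\mathcal T$-acyclic iff $\succ_I$ is acyclic for every finite $I$.*

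Every GNFO formula can be put in a *normal form*: a disjunction of *blocks* $\exists\vec y\,(\lambda_1\wedge\dots\wedge\lambda_n)$. Each *item* $\lambda_j$ is an atom or a guarded negation $\gamma\wedge\neg\psi$ with $\psi$ in normal form.

Normalize the GNFO formulas of Lemma 2. Let $\mathcal Q$ be the finite set containing:

- $x=y$, and $R(x_1,\dots,x_n)$ for each $n$-ary $R\in\tau$;
- every formula $\exists\vec u\bigwedge\Lambda$, where $\Lambda$ is a nonempty set of items of one block, at any depth, and $\vec u$ lists any subset of their free variables.

**Definition 3.** The *type* of a fact $P(a_1,\dots,a_n)$ in $I$, for $P\in S$, consists of $P$ and a table of truth values. For each $\chi\in\mathcal Q$ and each map from the free variables of $\chi$ to $N\uplus\{1,\dots,n\}$, the table records whether $\chi$ holds in $I$ when position $i$ is read as $a_i$. The *type graph* has an edge from $t$ to $t'$ if some possibly infinite $\tau$-instance $I$ contains facts $\alpha\succ_I\beta$ of types $t$ and $t'$.

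There are finitely many types. They contain enough information to glue instances together.

**Lemma 3.** *Let $\mathfrak A_0,\mathfrak A_1,\dots$ be $\tau$-structures, with domains $A_i$, that interpret the constants of $N$ identically. Put $X_i=A_{i+1}\cap(A_0\cup\dots\cup A_i)$. Suppose that, for all $i$, we have $X_i\subseteq A_i$, and $\mathfrak A_i$ and $\mathfrak A_{i+1}$ agree on the formulas of $\mathcal Q$ with parameters in $X_i$. Then $\bigcup_j\mathfrak A_j$ agrees with each $\mathfrak A_i$ on the formulas of $\mathcal Q$ with parameters in $A_i$.*

Gluing along a cycle of types produces an infinite path of preferences. The finite model property of GNFO then yields a cycle of facts.

**Theorem 7.** *For every theory $\mathcal T$, a ruleset $\Sigma\subseteq\mathcal{PL}_{\sf gn}$ is $\mathcal T$-acyclic iff its type graph is acyclic.*

It remains to compute the edges. Conflicts of unbounded size cannot be searched exhaustively, but Lemma 1 describes the required conflict by a fixed number of consistency conditions and one inconsistency condition. This is the form of Theorem 3, which we adapt as follows.

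**Lemma 4.** *Theorem 3 also holds for GNFO sentences with constants and equality. Moreover, consistency of a given dataset with such a sentence is decidable.*

### 4.3 Limits of Decidability

Decidable consistency alone is not enough for Theorem 6, and the guard on inequalities in Definition 2 cannot be dropped.

**Theorem 8.** *$\mathcal T$-acyclicity is undecidable in each of the following cases:*

1. *$\Sigma$ is a fixed pair of $\mathcal{PL}_{\sf pos}$ rules, and $\mathcal T$ consists of Datalog rules and inequality-free denial constraints over binary predicates;*
2. *$\mathcal T=\{\mathsf A(y)\wedge \mathsf B(y)\to\bot\}$, and $\mathcal{PL}_{\sf gn}$ is extended by admitting every inequality as a guarded condition.*

## 5 Related Work

The closest work is that of Bienvenu et al. (2025). Their proof of Theorem 1 shortens cycles by comparing facts up to isomorphisms that fix the first fact. Shapes are a coarser form of that idea. Fagin et al. (2016) study priority-generating dependencies in the different setting of document spanners. Bienvenu, Figueira, and Lafourcade (2026) study membership of a fact in a minimal support within a given dataset, whereas $\bowtie$ concerns two facts and quantifies over all datasets.

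Several of our tools come from elsewhere. Reasoning on orbits is standard for automata over infinite alphabets (Bojańczyk, Klin, and Lasota 2014), and closing a path with a permutation of finite order is a folklore device. Our PSPACE lower bound resembles the one for register automata (Demri and Lazić 2009). Gluing databases along a run is the method of Bojańczyk, Segoufin, and Toruńczyk (2013) for reachability. Here the run must also close into a cycle, and each step must carry a conflict.

Types made of subqueries are used by Bienvenu et al. (2014), and the encoding of equality patterns in predicate names, used for Lemma 4, is standard. Theorem 6(2) depends on the containment theorem of Barsukov, Pinsker, and Rydval (2025). Theorem 8(1) adapts the grammar encoding of Shmueli (1993) to datasets that may use every predicate of the theory.

## 6 Conclusion and Future Work

We have determined the complexity of acyclicity for positive preference rules under denial constraints. We have also shown that the problem stays decidable for rules with guarded negation, under either denial constraints or GNFO ontologies.

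We have not determined the exact complexity of the problems in Theorem 6. For positive rules and a particular description logic, Theorem 4 reduces this question to the complexity of $\bowtie$. Our results also do not cover keys or built-in linear orders on the metadata, which would be needed to certify rules that compare dates.

## A Appendix: Omitted Proofs

### A.1 Positive Rules

**Removing identifier constants.** Delete every rule in which an identifier constant occurs as a predicate argument outside an ID position, since such a rule never applies. In the other rules, replace each identifier constant $e$ by a new existential variable $v_e$. Every cycle for the old rules is a cycle for the new ones.

Conversely, take a cycle for the new rules, with one valuation per edge. Rename identifiers so that neither $\mathcal M$ nor the valuations use any removed constant. For each removed $e$, add a dummy fact with identifier $e$. In each valuation, reassign $v_e$ to $e$ and add the resulting metadata atoms to $\mathcal F$. The variable $v_e$ occurs in no id atom, and all inequalities still hold. Hence the old rules induce the cycle.

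**Proof of Theorem 4.** Since $\alpha\succ\beta$ implies $\alpha\rightsquigarrow\beta$, a cycle of $\succ$ gives a closed walk in the shape graph.

Conversely, suppose that the shape graph has a cycle of length $n\geq1$. The relation $\rightsquigarrow$ is invariant under permutations fixing $N$, so an edge between shapes can be followed from any fact of the source shape. We thus obtain
$$\alpha_0\rightsquigarrow\alpha_1\rightsquigarrow\dots\rightsquigarrow\alpha_n\quad\text{with }[\alpha_n]=[\alpha_0].$$
The injection on $N\cup\mathsf{const}(\alpha_0)$ that fixes $N$ and maps $\alpha_0$ to $\alpha_n$ extends to a permutation $\pi$ of the finite set $N\cup\mathsf{const}(\alpha_0)\cup\mathsf{const}(\alpha_n)$. Extend $\pi$ by the identity, and let $r$ be its order. The images of the path under $\pi^0,\dots,\pi^{r-1}$ concatenate to a closed $\rightsquigarrow$-walk.

For each edge $\alpha\rightsquigarrow\beta$ of this walk, choose a conflict witnessing $\alpha\bowtie\beta$, and a dataset and meta-database witnessing $\alpha\rhd\beta$. Rename identifiers so that all the identifier functions are restrictions of one injection defined on all facts. Let $\mathcal D$ be the union of the chosen datasets and conflicts, and let $\mathcal F$ be the union of the metadata. Positive bodies remain true and conflicts remain conflicts. So the walk is a closed $\succ$-walk. ∎

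**Lemma 5.** *Given $\Sigma\subseteq\mathcal{PL}_{\sf pos}$ and facts $\alpha,\beta$, deciding $\alpha\rhd\beta$ is in NL.*

*Proof.* Guess a rule, rename its quantified variables apart and drop the quantifiers. Add the atoms $x_1=\mathbf{id}(\alpha)$ and $x_2=\mathbf{id}(\beta)$. Call a variable an *ID variable* if it occurs in an ID position or on the left of an id atom.

Let $\sim$ be the least equivalence on the other terms such that $s_i\sim t_i$ whenever $x=\mathbf{id}(P(\vec s))$ and $x=\mathbf{id}(P(\vec t))$ both occur. For ID variables, put $x\sim x'$ if they are the same variable, or if they have id atoms with the same predicate and componentwise equivalent arguments. Reject if:

- an ID variable occurs as a predicate argument outside an ID position, or a constant occurs in an ID position;
- one variable has id atoms with different predicates;
- two distinct constants are equivalent; or
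- the two sides of an inequality are equivalent.

In each case no valuation satisfies the atoms.

Otherwise, map each class of non-ID terms to its constant, or to its own fresh constant if it has none. Map each ID variable with an id atom to the identifier of the resulting fact. Map every other ID variable to the identifier of its own fresh dummy fact. These facts and the images of the relational atoms form a dataset and meta-database in which all atoms hold.

The tests require only graph connectivity and its complement, which are in NL. ∎

**Proof of Theorem 5.** *Upper bounds.* Let $m$ be the largest arity in $\mathcal T$ and $k$ the width. Fix $2m$ constants outside $N$. Up to a permutation fixing $N$, every pair of facts uses only these constants and those of $N$.

To find a cycle in the shape graph, guess an initial shape. Repeatedly guess such a pair $(\alpha,\beta)$ with $\alpha$ of the current shape, verify $\alpha\rightsquigarrow\beta$, and move to $[\beta]$. Accept on returning to the initial shape.

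Lemma 5 handles $\rhd$. By Lemma 1, $\alpha\bowtie\beta$ holds iff there is a critical set of at most $k$ facts, which we guess using at most $km$ further constants. A set is inconsistent iff the relational atoms of some constraint can be mapped to its facts so that the body holds. This test is in NP. For fixed $k$ and $m$, it takes logarithmic space.

The procedure therefore uses nondeterministic polynomial space, and nondeterministic logarithmic space for fixed $k,m$. Since NPSPACE = PSPACE and NL = coNL, the upper bounds in items 1 and 3 follow.

For fixed $m$, there are polynomially many shapes. We can then guess an entire simple cycle, with its pairs and critical sets, and verify it with an NP oracle. Hence acyclicity is in $\Pi^p_2$.

*PSPACE-hardness.* Fix a deterministic polynomial-space machine for a PSPACE-complete language, with distinct initial and accepting states. For a given input, choose polynomially bounded $n,\ell$ such that the machine uses $n$ cells and halts in fewer than $2^\ell$ steps.

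A fact $R(0,q,h,\vec s,\vec c)$ represents state $q$, head position $h$, tape $\vec s$ and an $\ell$-bit counter $\vec c$. Let $\mathcal T$ say that the first position is a key. Then any two distinct facts of this form constitute a conflict.

For every transition, head position from which it stays on the tape, and $j<\ell$, introduce a *step rule* whose body consists of two id atoms. It prefers a configuration to its successor and changes the last $j+1$ counter bits from $01^j$ to $10^j$. Unchanged cells and bits are shared variables. A *reset rule* prefers every accepting configuration to the initial configuration with counter zero.

An accepting run gives a cycle. Conversely, read counter entries other than $1$ as $0$. Every step rule increases the counter, so every cycle contains a reset edge. After that edge, the cycle follows the run from the initial configuration until the next reset. Hence the run accepts.

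*$\Pi^p_2$-hardness.* Consider a formula $\forall u_1\dots u_n\exists\vec v\,\varphi$ with $\varphi$ in 3CNF, and let $\vec w_j$ be the triple of variables of clause $j$. Let $\mathit{Tab}$ contain $C_j(\vec b)$ for each $\vec b\in\{0,1\}^3$ that satisfies clause $j$. Put $\alpha=\mathsf A(0)$ and $\beta=\mathsf B(0)$, and let $\mathcal T$ consist of
$$\alpha\wedge\beta\wedge\textstyle\bigwedge\mathit{Tab}\wedge\bigwedge_iV_i(u_i)\to\bot,\tag{1}$$
$$V_i(z)\wedge z\ne0\wedge z\ne1\to\bot\quad(1\le i\le n),\tag{2}$$
$$\textstyle\bigwedge_iV_i(u_i)\wedge\bigwedge_jC_j(\vec w_j)\to\bot.\tag{3}$$

If an assignment $b_1,\dots,b_n$ has no extension satisfying $\varphi$, then $\{\alpha,\beta\}\cup\mathit{Tab}\cup\{V_i(b_i)\mid i\le n\}$ is critical.

Conversely, a critical set violates neither (2) nor (3), since such a violation would survive the removal of $\alpha$. It therefore violates (1), so it contains $\mathit{Tab}$ and facts $V_i(b_i)$ for all $i$. By (2) the $b_i$ are Boolean, and by (3) they have no satisfying extension. Thus $\Sigma_{\alpha,\beta}$ is $\mathcal T$-acyclic iff the formula is true.

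*NL-hardness.* Acyclicity of loop-free directed graphs is NL-complete. For each edge $(u,v)$, take the constraint $A_u(y)\wedge A_v(y)\to\bot$ and a rule preferring $A_u(0)$ to $A_v(0)$. These rules are $\mathcal T$-acyclic iff the graph is acyclic. ∎

**Proof of Corollary 2.** In both cases the arity of $\mathcal T$ is bounded, so it suffices to test $\bowtie$ in NL.

In DL-Lite$_{\sf core}$, conflicts have at most two facts, and KB consistency is in NL = coNL (Artale et al. 2009). We can therefore guess and verify a critical set. The constraints in the NL-hardness proof are DL-Lite$_{\sf core}$ axioms.

For fixed $\mathcal T$, whether $\alpha\bowtie\beta$ depends only on the orbit of $(\alpha,\beta)$ under permutations fixing the constants of $\mathcal T$. There are finitely many such orbits, so $\bowtie$ is given by a fixed table. ∎

### A.2 Rules with Guarded Negation

**Proof of Lemma 2.** We may assume that $\mathcal D$ uses only predicates of $S$. Any other fact can be replaced by $U(c)$, with $U$ the new unary predicate and $c$ fresh, keeping its identifier. This affects neither the rules nor the conflicts. We may also discard metadata predicates that do not occur in $\Sigma$. Finally, quantifiers may ignore unused identifiers: these are isolated, and infinitely many isolated ordinary constants are available instead.

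A *sort* is either $o$, for ordinary constants, or a predicate $P\in S$, for identifiers of $P$-facts. Put $\bar c=c$ for ordinary $c$, and $\bar c=\vec a$ for $c=\mathbf{id}(P(\vec a))$. Encode a metadata atom $M(c_1,\dots,c_n)$, whose arguments have sorts $\vec s$, by $M_{\vec s}(\bar c_1,\dots,\bar c_n)$. Let $\tau$ consist of $S$ and the predicates $M_{\vec s}$ for which $\vec s$ respects the ID positions of $M$.

Say that $I$ *represents* $(\mathcal D,\mathcal M)$ if its $S$-facts are exactly $\mathcal D$, and a well-sorted metadata atom over ordinary constants and identifiers of $\mathcal D$ is in $\mathcal F$ iff its encoding is in $I$. Every pair is represented by a finite $I$, and every finite $I$ represents some pair.

We translate bodies relative to a sort assignment for their free variables. A variable $x$ of sort $P$ becomes a tuple $\bar x$ of new variables, of length the arity of $P$. For a term $t$ of sort $o$, put $\bar t=t$.

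- Ill-sorted relational and id atoms become false.
- Other data atoms are unchanged, and other metadata atoms are encoded as above.
- A well-sorted atom $x=\mathbf{id}(P(\vec t))$ becomes $P(\vec t)\wedge P(\bar x)\wedge\bar x=\vec t$.
- An inequality $x\ne t$ becomes true if the sorts differ, and $\neg(\bar x=\bar t)$ otherwise.
- A quantifier $\exists x$ becomes a disjunction over the sorts of $x$. For sort $P$ we use $\exists\bar x\,(P(\bar x)\wedge\cdots)$, and for sort $o$ we keep $\exists x$.
- Boolean connectives are unchanged.

Let $\mathsf{Pref}_{P,Q}$ be the disjunction of the translated bodies, with $x_1,x_2$ of sorts $P,Q$. Identifiers of sort $P$ correspond bijectively to the tuples in $P$. By induction, the translation therefore preserves truth between a pair and any instance representing it. This proves property 3.

For property 1, a relational guard becomes false or an atom containing all the translated variables. For a guard $x=\mathbf{id}(P(\vec t))$, we may substitute $\vec t$ for $\bar x$ in the other conjunct, which is then guarded by $P(\vec t)$. So guarded conditions translate into GNFO.

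For property 2, the translation of each of the first three clauses of Definition 2 is false whenever one of its free variables denotes an isolated element. The same holds for the atoms $P(\bar x)$. A translated guarded condition is built from such formulas by $\wedge,\vee,\exists$. Hence, if it is true when some variable denotes an isolated element, it remains true for every other value of that variable. Its existential quantifiers thus never need the added elements, and by induction its truth value is unchanged when they are added. Boolean combinations of such formulas and equalities are also unchanged, and the outer existential quantifiers keep their witnesses. ∎

**Proof of Lemma 3.** Let $\mathfrak A$ be the union. For $j<l$, an element of $A_j\cap A_l$ lies in $X_{l-1}\subseteq A_{l-1}$. Iterating gives
$$A_j\cap A_l\subseteq X_j\cap\dots\cap X_{l-1}.\tag{4}$$
So any two of the structures agree on atoms over their common elements, and each is an induced substructure of $\mathfrak A$. This proves the claim for atoms.

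Now let $\chi=\exists\vec u\bigwedge\Lambda\in\mathcal Q$, and argue by induction on the nesting depth of negation. Each item $\lambda\in\Lambda$ has two properties.

(a) For every $j$, the structures $\mathfrak A$ and $\mathfrak A_j$ agree on $\lambda$ with parameters in $A_j$. This follows from the atomic case and the induction hypothesis for the blocks under its negation.

(b) If $\mathfrak A\models\lambda(\vec c)$, then $\vec c$ lies in a single $A_j$. Indeed, the atom or guard of $\lambda$ holds and contains all its free variables.

Fix parameters in $A_i$. If $\chi$ holds in $\mathfrak A_i$, it holds in $\mathfrak A$ by (a).

Conversely, let $h$ extend the parameter assignment and satisfy $\Lambda$ in $\mathfrak A$. By (a) and (b), each item $\lambda$ is satisfied under $h$ in some $\mathfrak A_{p(\lambda)}$. We modify $h$ and $p$ until all indices equal $i$.

Suppose that the largest index $l$ exceeds $i$. Let $\Lambda_l$ be the set of items with index $l$, and let $\vec v$ list their free variables with values outside $X_{l-1}$. Those values occur in no earlier structure. So the variables $\vec v$ are not parameters and are free in no other item. The formula $\exists\vec v\bigwedge\Lambda_l$ belongs to $\mathcal Q$ and holds in $\mathfrak A_l$ with parameters in $X_{l-1}$. It therefore holds in $\mathfrak A_{l-1}$. Change $h$ on $\vec v$ accordingly, and give these items index $l-1$. Repeat until no index exceeds $i$.

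If the smallest index $l$ is below $i$, proceed in the same way with $X_l$ and $\mathfrak A_{l+1}$. By (4), values in $A_l\setminus X_l$ occur in no later structure, so the argument applies. Eventually all items hold in $\mathfrak A_i$, with the parameters unchanged. ∎

**Proof of Theorem 7.** If $\Sigma$ is not $\mathcal T$-acyclic, Lemma 2 gives a cycle of some $\succ_I$. The types of its facts form a closed walk in the type graph.

Conversely, take a cycle of the type graph, with edges indexed by $e\in\mathbb Z/n\mathbb Z$. For each $e$, choose an instance $I^e$, facts $\alpha^e\succ_{I^e}\beta^e$ of the required types, and a conflict $\mathcal C^e\subseteq I^e$ containing them. Also choose a satisfied disjunct $\exists\vec z\,\theta^e$ of the relevant formula $\mathsf{Pref}_{P,Q}$, with witnesses $\vec d^e$.

List the elements of $N$, $\mathcal C^e$ and $\vec d^e$ without repetition as $\vec c^{\,e}$. Let $\delta_e(\vec w)$ be the following description of this tuple:

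- its entries are pairwise distinct;
- the entries corresponding to $N$ equal those constants;
- the facts of $\mathcal C^e$ and the formula $\theta^e$ hold of the corresponding entries.

Let $\mathit{src}_e(\vec w)$ and $\mathit{tgt}_e(\vec w)$ be the tuples of entries corresponding to the arguments of $\alpha^e$ and $\beta^e$. With new predicates $W_e$, let $\Phi$ be the conjunction of $\exists\vec w\,W_0(\vec w)$ and, for all $e$,
$$\forall\vec w\,\Big(W_e(\vec w)\to\delta_e(\vec w)\wedge\exists\vec w'\big(W_{e+1}(\vec w')\wedge\mathit{src}_{e+1}(\vec w')=\mathit{tgt}_e(\vec w)\big)\Big).$$
The right side of the implication is a Boolean combination of GNFO formulas whose free variables all occur in $W_e(\vec w)$. Using this atom as a guard, we see that $\Phi$ is equivalent to a GNFO sentence.

We show that $\Phi$ is satisfiable. For $i\in\mathbb N$, take a copy $\mathfrak A_i$ of $I^{i\bmod n}$ by an isomorphism fixing $N$. Let $\alpha_i,\beta_i,\vec c_i$ be the copies of the chosen facts and tuple. Since $\beta^e$ and $\alpha^{e+1}$ have the same type, they have the same predicate and the same equalities among their arguments and $N$. We can therefore arrange that $\alpha_{i+1}=\beta_i$, and that all elements of $\mathfrak A_{i+1}$ outside $N$ and this fact are new.

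Equality of types gives the hypothesis of Lemma 3, with $X_i$ consisting of $N$ and the arguments of $\beta_i$. Hence $\delta_{i\bmod n}(\vec c_i)$ holds in the union. Interpreting $W_e$ as $\{\vec c_i\mid i\equiv e \pmod n\}$ gives a model of $\Phi$.

By Theorem 2, $\Phi$ has a finite model. The constants of $N$ are distinct in it, because $\delta_0$ holds of some tuple. Rename its elements injectively to ordinary constants so that each constant of $N$ denotes itself. Let $I$ be its finite set of $\tau$-facts.

Consider a tuple in $W_e$. By $\delta_e$, it carries the image of $\mathcal C^e$ under an injection fixing $N$, and this image is a conflict. It also satisfies $\theta^e$. By Lemma 2(2), its source and target facts are therefore related by $\succ_I$. By $\Phi$, there is such an edge, and the target of every such edge is the source of another. Since $I$ is finite, $\succ_I$ has a cycle. Lemma 2(3) completes the proof. ∎

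**Proof of Lemma 4.** Let $K$ be the set of constants in the given sentences. We eliminate constants and equality.

The *pattern* $\pi$ of a relational atom over variables and $K$ is that atom up to bijective renaming of variables. Introduce a predicate $R_\pi$ for each pattern. Put $R(\vec t)^\circ=R_\pi(\vec x)$, where $\vec x$ lists the distinct variables of $\vec t$ in order of first occurrence. If there are no variables, make $R_\pi$ unary and put $R(\vec t)^\circ=\exists z\,R_\pi(z)$.

Call a structure over the new predicates *proper* if no tuple in a relation has a repeated entry. A proper structure $\mathfrak B$ with domain $\mathbf C_o\setminus K$ determines an instance $\mathrm{dec}(\mathfrak B)$. This instance contains $R(\vec c)$ iff $\mathfrak B\models R(\vec c)^\circ$, where constants outside $K$ are treated as variables denoting themselves.

Extend the translation to formulas in normal form.

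- An equality becomes true if its sides are the same term, and false otherwise. We retain $x=x$ when it is a guard.
- $(\gamma\wedge\neg\psi)^\circ=\gamma^\circ\wedge\neg\psi^\circ$, and disjunctions are translated componentwise.
- A block $\exists\vec y\bigwedge_j\lambda_j$ with free variables $\vec x$ becomes $\bigvee_\mu\exists\vec y\bigwedge_j(\lambda_j\mu)^\circ$, where $\mu$ ranges over the substitutions from $\vec y$ to $\vec x\cup\vec y\cup K$.

The result is a GNFO formula of the kind allowed in Theorem 3. We claim the following for proper $\mathfrak B$ and assignments $h$ into its domain.

(a) For an item $\lambda$, we have $\mathfrak B\models\lambda^\circ[h]$ iff $h$ is injective on the free variables of $\lambda$ and $\mathrm{dec}(\mathfrak B)\models\lambda[h]$.

(b) For $\psi$ in normal form and $h$ injective on its free variables, we have $\mathfrak B\models\psi^\circ[h]$ iff $\mathrm{dec}(\mathfrak B)\models\psi[h]$.

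Argue by induction on negation depth. For atoms, (a) follows from the definitions. For $\gamma\wedge\neg\psi$, it follows from (a) for $\gamma$ and (b) for $\psi$, since $\gamma$ contains all the free variables.

For (b), consider a block. By (a), witnesses for a translated disjunct, composed with $\mu$, are witnesses for the original block. Conversely, given witnesses in $\mathrm{dec}(\mathfrak B)$, let $\mu$ send each quantified variable to the constant of $K$ or free variable with the same value, if there is one. Otherwise send it to a fixed representative of the quantified variables with that value. The remaining variables have distinct values outside $K$, so (a) applies.

For a sentence $\Phi$, let $\Phi^*$ be the conjunction of $\Phi^\circ$ with the negated conjunctive queries that express properness. As $\Phi^*$ has no constants or nontrivial equalities, duplicating elements preserves it. So the size of the domain imposes no restriction, and we may use models with domain $\mathbf C_o\setminus K$.

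Let $E$ be a dataset over the new predicates, with its constants renamed to avoid $K$. Then
$$E\text{ is consistent with }\Phi^*\iff E\text{ is proper and }\mathrm{dec}(E)\text{ is consistent with }\Phi.$$
From left to right, decode a model and use (b). From right to left, encode an instance containing $\mathrm{dec}(E)$ and satisfying $\Phi$, letting the unary predicate of each true fact over $K$ hold everywhere. The encoding is proper, contains $E$, and satisfies $\Phi^\circ$ by (b).

The datasets over $S$ are exactly the decodings of the proper datasets over the pattern predicates of $S$. Applying Theorem 3 to $\Phi_0^*,\dots,\Phi_r^*$ proves the first statement. For the second, $\mathcal D$ is consistent with $\Phi$ iff $(\Phi\wedge\bigwedge\mathcal D)^*$ is satisfiable, which is decidable by Theorem 2. ∎

**Proof of Theorem 6.** By Theorem 7, it suffices to decide whether two candidate types $t,t'$, with predicates $P,Q$, are joined by an edge.

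Enumerate the disjuncts $\exists\vec z\,\theta$ of $\mathsf{Pref}_{P,Q}$. Enumerate also the finitely many choices of tuples $\vec a,\vec b,\vec d$ for $\vec x,\vec y,\vec z$, up to permutations fixing $N$. For each choice, put $\alpha=P(\vec a)$ and $\beta=Q(\vec b)$. Let $\Psi$ be the conjunction of $\alpha$, $\beta$, $\theta(\vec a,\vec b,\vec d)$, and the formulas and negated formulas stating that $\alpha,\beta$ have types $t,t'$. This is a Boolean combination of GNFO sentences, so it is in GNFO.

The edge exists iff, for some choice, a conflict containing $\alpha$ and $\beta$ is consistent with $\Psi$. By Lemma 1, we may equivalently ask for a critical set consistent with $\Psi$.

In case 1, enumerate the datasets over $S$ within the size bound, up to permutations fixing $N$ and the constants of $\Psi$. Criticality is decidable by assumption, and consistency with $\Psi$ is decidable by Lemma 4.

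In case 2, such a critical set exists iff some dataset $E$ over $S$ is consistent with each of
$$\Psi,\qquad\textstyle\bigwedge\big(\mathcal T\cup(\{\alpha,\beta\}\setminus\{\alpha\})\big),\qquad\bigwedge\big(\mathcal T\cup(\{\alpha,\beta\}\setminus\{\beta\})\big),$$
and inconsistent with $\bigwedge(\mathcal T\cup\{\alpha,\beta\})$. Indeed, from a critical set $\mathcal B$ take $E=\mathcal B\setminus\{\alpha,\beta\}$, and from $E$ take $\mathcal B=E\cup\{\alpha,\beta\}$. Lemma 4 decides whether $E$ exists. ∎

### A.3 Undecidability

**Proof of Theorem 8.** *Item 1.* It is undecidable whether a context-free grammar $G$ without empty productions generates all of $\{a,b\}^+$. Regard its terminals and nonterminals as binary predicates, with start symbol $\mathsf{Start}$. For each production $Y\to Y_1\cdots Y_k$, let $\mathcal T$ contain
$$Y_1(z_0,z_1)\wedge\dots\wedge Y_k(z_{k-1},z_k)\to Y(z_0,z_k).$$
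With new predicates $\mathsf A,\mathsf B,\mathsf R$, add for each terminal $c$ the rules
$$\mathsf A(x,y)\wedge c(x,z)\to \mathsf R(z,y),\qquad \mathsf R(x,y)\wedge c(x,z)\to \mathsf R(z,y).$$
Finally, add the constraints
$$\mathsf A(x,y)\wedge\mathsf{Start}(x,y)\to\bot,\qquad \mathsf B(x,y)\wedge \mathsf R(y,y)\to\bot.$$
Put $\alpha=\mathsf A(0,1)$ and $\beta=\mathsf B(0,1)$, and take the fixed ruleset $\Sigma_{\alpha,\beta}$. We show that $\alpha\bowtie\beta$ iff some nonempty word is not in $L(G)$.

Given such a word, take a simple path from $0$ to $1$ labelled by it, together with $\alpha$ and $\beta$. This dataset derives $\mathsf R(1,1)$, so it is inconsistent. Without $\alpha$, it derives no $\mathsf A$-fact or $\mathsf R$-fact. Without $\beta$, it has no $\mathsf B$-fact and does not derive $\mathsf{Start}(0,1)$. So it is critical.

Conversely, let $\mathcal B$ be critical. The predicate $\mathsf B$ occurs only in the last constraint, and $\mathcal B\setminus\{\beta\}$ is consistent. Hence $\mathcal B$ derives $\mathsf R(1,1)$. Since $\mathcal B\setminus\{\alpha\}$ is consistent, every derivation of this fact uses $\alpha$. Such a derivation starts with $\alpha$ and follows a nonempty path of terminal facts of $\mathcal B$ from $0$ to $1$. If its label were in $L(G)$, then $\mathcal B\setminus\{\beta\}$ would derive $\mathsf{Start}(0,1)$ and be inconsistent. So the label is not in $L(G)$.

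*Item 2.* It is undecidable whether a set $\Delta$ of functional and inclusion dependencies implies a further such dependency $\delta$ over finite databases (Chandra and Vardi 1985). Write these dependencies over data predicates other than $\mathsf A,\mathsf B$. An inclusion dependency is the negation of a guarded condition. A functional dependency is the negation of a conjunctive query with an inequality, which the extended language permits.

Conjoin $\bigwedge\Delta\wedge\neg\delta$ to both bodies of $\Sigma_{\mathsf A(0),\mathsf B(0)}$. The resulting rules induce a cycle exactly on the datasets that contain $\mathsf A(0)$ and $\mathsf B(0)$, satisfy $\Delta$, and violate $\delta$. They are therefore $\mathcal T$-acyclic iff $\Delta$ finitely implies $\delta$. ∎
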